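# Gaussian approximation in total variation for minimum distance estimation of binary regression parameters, up to nearly linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (2017) proved that the minimum distance estimator of a fixed number of binary regression parameters is asymptotically normal. This paper constructs a randomized correction whose entire $J$-dimensional law is within $CJh^A$ of a normal law in total variation. Here $h$ is the largest leverage of an arbitrary fixed design, and $A$ is any prescribed exponent. The normal law is centered at the true parameter, and its covariance can be taken to be $1+o(1)$ times the inverse Fisher information. For balanced designs the result covers $J\le n^{1-\gamma}$ for every $\gamma>0$, with no sparsity assumption. The factor $1+o(1)$ is essential: without it, there are balanced designs on which every estimator fails once $J^2/n\to\infty$.

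## 1 Introduction

Minimum distance (MD) estimation with a Cramér–von Mises type distance was developed mainly for continuous responses; see Koul (2002). Kim (2017) carried it over to binary regression. His main result, Theorem 2.2 there, gives weak convergence of the standardized MD estimator to a normal law when the number $J$ of parameters is fixed.

Three questions arise from that theorem. How fast may $J$ grow? For which events is the approximation valid? How small is its error? For the joint law of all coefficients, the results we know for general designs stop at or below $J\asymp\sqrt n$.

We show that this barrier disappears if a vanishing fraction of the information is given up. For smooth links and bounded, or slowly growing, linear predictors, we construct an estimator with

$$
\sup_{E\ \mathrm{Borel}}\Big|\mathbb P\big\{(1+\varepsilon_n)^{-1/2}\,\mathcal I_n(\beta_0)^{1/2}(\tilde\beta-\beta_0)\in E\big\}-N(0,I_J)(E)\Big|=O(n^{-A}).
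$$

Here $\mathcal I_n$ is the Fisher information, $\varepsilon_n\to0$, and $A$ is prescribed. The leverages need only be at most $n^{-\gamma}$ for some $\gamma>0$. The estimator uses auxiliary random numbers. This is unavoidable, since a function of binary data alone has a discrete law.

Sections 2.1 and 2.2 review earlier work and state the assumptions. Section 2.3 develops the correction, and Section 2.4 proves the main result, Theorem 2.1. Section 2.5 shows that $\varepsilon_n$ cannot be zero, and Section 3 concludes.

A prime denotes the transpose of a vector or matrix and the derivative of a function of one variable. For any array, $\|\cdot\|$ is the Euclidean norm of its entries and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. We write $\preceq$ for the positive semidefinite order and $d_{TV}$ for total variation distance.

## 2 Minimum distance estimation in growing dimension

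### 2.1 Further review of the literature

Most results in growing dimension concern a single contrast. Portnoy (1988) and He and Shao (2000) obtained normality of contrasts when $J^2/n\to0$, up to logarithms. Lin et al. (2024) reached nearly $n^{2/3}$ with the jackknife. Koltchinskii and Zhilova (2021) and Koltchinskii (2022) reached $n^{1-\gamma}$ for one smooth functional in several models. For Gaussian designs with $J$ proportional to $n$, Sur and Candès (2019) described finitely many coordinates of the logistic maximum likelihood estimator, as well as averages over coordinates.

Joint laws have mostly been studied over convex sets. For independent sums, Fang and Koike (2024) obtained an error of order $J^{5/4}/\sqrt n$, up to a logarithm. Ling (2026) and Zhilova (2026) removed the factor $J^{1/4}$ from the classical convex-set bounds. For M-estimators, Shao and Zhang (2022) obtained $J^{9/4}/\sqrt n$, and Cai, Yang and Zhang (2026) improved the bounds for general nonlinear statistics.

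The closest work belongs to the comparison of experiments. Grama and Nussbaum (1998) and Carter (2002) randomize discrete data into nearly Gaussian data, with effective dimension below $\sqrt n$. Lou, Bresler and Pananjady (2024) showed, for certain location families, that extra noise can buy a very small total variation error. We use that principle for an arbitrary regression design, where the problem does not split into scalar ones.

Several tools are borrowed:

- Cancelling cumulants by polynomials goes back to Cornish and Fisher; see Hall (1983).
- The correction of the mean is the iterated bootstrap, in the form used by Koltchinskii and Zhilova (2021).
- The repeated Gaussian integration by parts is due to Nourdin and Peccati (2010).
- Bounding tensor contractions by products of operator norms follows Mingo and Speicher (2012).
- Data-driven updates with a known invariant law appear in the rating method of Bolsinova et al. (2022).

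### 2.2 The model and the assumptions

Let $y_1,\dots,y_n$ be independent binary responses with $\mathbb P(y_k=1)=p(x_k'\beta_0)$. The vectors $x_k\in\mathbb R^J$ are fixed and form the rows of $\mathbf X$. Given weight vectors $d_k$, the MD estimator minimizes

$$
\mathcal L(\beta)=\Big\|\sum_{k}d_k\{y_k-p(x_k'\beta)\}\Big\|^2 .
$$

Put $f=p'$ and $\iota=f^2/\{p(1-p)\}$. For a positive function $w$, define

$$
V_w(\beta)=\Big(\sum_{k=1}^n w(x_k'\beta)x_kx_k'\Big)^{-1},\qquad h=\max_k x_k'(\mathbf X'\mathbf X)^{-1}x_k .
$$

Then $V_\iota=\mathcal I_n^{-1}$ is the smallest asymptotic covariance available to MD estimators. We assume the following.

- **(b.1)** $\mathbf X$ has rank $J$, and $\beta_0\in\Theta=\{\beta:\max_k|x_k'\beta|\le K\}$ for a known $K>0$.
- **(b.2)** For some $L\ge2$, each of $p$, $1-p$, $f$, $w$ and $\iota-w$ is at least $1/L$ on $[-K-1,K+1]$.
- **(b.3)** On that interval $p$ and $w$ are smooth, with $|p^{(j)}|,|w^{(j)}|\le c_jL^{c_j}$ for a fixed sequence $(c_j)_{j\ge0}$.

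Fix an integer $A\ge1$. A *constant*, written $C$, is a positive number bounded by $cL^c$. Here $c$ depends only on $A$, on $(c_j)$, and on the orders of the tensors and derivatives under discussion. Thus constants depend on $n$, $J$, $K$ and the design only through $L$.

*Remark 2.1.* For fixed $K$ and $\varepsilon>0$, the logistic, normal and Cauchy links satisfy (b.2) and (b.3) with $w=\iota/(1+\varepsilon)$ and a fixed $L$. Tracking powers of $L$ will allow $K\to\infty$ and $\varepsilon\to0$.

### 2.3 Reduction of the bias and of the higher cumulants

A tensor of order $o$ is an array with $o$ indices, each running over $J$ or $2J$ values. Suppose $o\ge2$. Dividing the indices into two nonempty groups, inputs and outputs, turns the tensor into a matrix. Let $\|T\|_*$ be the largest operator norm of the matrices so obtained.

For matrices, $\|\cdot\|_*$ is the operator norm. It is unchanged by permuting indices or padding with zeros, and

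$$
\|T\|\le\sqrt{2J}\,\|T\|_* . \tag{2.1}
$$

A *proper contraction* of two tensors sums over one or more pairs of indices, one index from each tensor, while each tensor keeps at least one index. Throughout this subsection, $0<\theta\le1$ and $u_k\in\mathbb R^J$ are finitely many vectors with

$$
\sum_k u_ku_k'\preceq I,\qquad \max_k\|u_k\|\le\theta . \tag{2.2}
$$

**Lemma 2.1.** *A proper contraction $T\circ S$ satisfies $\|T\circ S\|_*\le\|T\|_*\|S\|_*$. Moreover, for real $b_k$ and $o\ge2$,*

$$
\Big\|\sum_k b_ku_k^{\otimes o}\Big\|_*\le\theta^{o-2}\max_k|b_k| .
$$

*Proof.* Divide the indices of $T\circ S$ into inputs and outputs. Both groups are nonempty, and both tensors keep an index. After exchanging names if necessary, $T$ therefore has an input and $S$ has an output.

Let $T^\flat$ map the inputs of $T$ to its outputs and the contracted indices. Let $S^\flat$ map the contracted indices and the inputs of $S$ to the outputs of $S$. The matrix of $T\circ S$ is $(I\otimes S^\flat)(T^\flat\otimes I)$, which gives the first claim.

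For a tensor $U$ of order $i\ge1$, the Cauchy–Schwarz inequality in $i-1$ indices and (2.2) give $\sum_k\langle u_k^{\otimes i},U\rangle^2\le\theta^{2i-2}\|U\|^2$. Apply this to the inputs and to the outputs, and use Cauchy–Schwarz in $k$. ∎

Let $T(z)$, $z\in\mathbb R^J$, be a smooth tensor field of order at least two. The gradient $\nabla$ adds an index, and the Laplacian $\Delta$ acts entrywise. Write $T\in\mathcal S^a$ if there are constants $C_{ij}$ with

$$
\sup_z\|\Delta^i\nabla^jT(z)\|_*\le C_{ij}\,\theta^{a+2i+j}\qquad(i,j\ge0).
$$

Then $\mathcal S^{a+1}\subset\mathcal S^a$, and $T\in\mathcal S^a$ implies $\nabla T\in\mathcal S^{a+1}$ and $\Delta T\in\mathcal S^{a+2}$. For a constant $\lambda$, put $\mathsf PT(z)=\mathbb ET(z+\lambda\xi)$, where $\xi\sim N(0,I)$.

**Lemma 2.2.**

1. *Proper contractions of $T\in\mathcal S^a$ and $S\in\mathcal S^b$ belong to $\mathcal S^{a+b}$.*
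2. *If $T\in\mathcal S^a$, then $\mathsf PT\in\mathcal S^a$ and $\mathsf PT-T\in\mathcal S^{a+2}$.*
3. *If $\sup_{k,s}|b_k^{(j)}(s)|\le C_j$ for all $j\ge0$, then $\sum_kb_k(u_k'z)u_k^{\otimes o}\in\mathcal S^{o-2}$ for $o\ge2$.*
4. *If $T\in\mathcal S^0$ is a symmetric matrix field with $T\succeq I/C$, then $T^{1/2},T^{-1/2},T^{-1}\in\mathcal S^0$.*

*Proof.* By Leibniz's rule, $\Delta^i\nabla^j(T\circ S)$ is a sum of boundedly many proper contractions of $\Delta^{i_1}\nabla^{j_1}T$ and $\Delta^{i_2}\nabla^{j_2}S$, with $2i_1+j_1+2i_2+j_2=2i+j$. The cross term of a Laplacian only adds a contracted pair. So Lemma 2.1 gives part 1.

Part 2 follows from $\mathsf PT(z)-T(z)=\frac12\int_0^{\lambda^2}\mathbb E\Delta T(z+\sqrt t\,\xi)\,dt$. Part 3 follows by differentiating and using Lemma 2.1.

For part 4, write $T=C_1(I-S)$, where $0\preceq S\preceq\rho I$ and both $C_1$ and $1/(1-\rho)$ are constants. Put $l=2i+j$. The derivative $\Delta^i\nabla^j(S^m)$ is a sum of at most $m^l$ terms. Each term has $m$ factors, at most $l$ of them differentiated, and is assembled from left to right by proper contractions. Hence

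$$
\|\Delta^i\nabla^j(S^m)\|_*\le Cm^l\rho^{(m-l)_+}\theta^l .
$$

The binomial series for the three powers have coefficients of modulus at most one. Summing over $m$ gives the bound $C(1-\rho)^{-l-1}\theta^l$. ∎

Let $H_q=(-1)^q\nabla^q\phi/\phi$ be the Hermite tensor, where $\phi$ is the standard normal density. Let $\zeta\sim N(0,I_{2J})$. We write $T[H_q(\zeta)]$ for contraction over $q$ designated *inner* indices of $T$, and call the remaining indices *outer*. Recall that

$$
\mathbb E\|T[H_q(\zeta)]\|^2\le q!\,\|T\|^2 . \tag{2.3}
$$

Consider centered random vectors in $\mathbb R^J$, indexed by $\beta\in\mathbb R^J$, of the form

$$
Q=\sum_{q\ge1}T^{(q)}(\beta)[H_q(\zeta)],
$$

with bounded degree. The coefficients may be taken symmetric in their inner indices. Write $Q\in\mathcal P^a$ if every $T^{(q)}\in\mathcal S^a$. Call $Q$ *graded* if $T^{(q)}\in\mathcal S^{q-1}$ for every $q$. Cumulant tensors $\kappa_r$ are regarded as fields in $\beta$.

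**Lemma 2.3.** *Let $r\ge2$. If $Q_i\in\mathcal P^{a_i}$ for $1\le i\le r$, then the joint cumulant $\kappa(Q_1,\dots,Q_r)$ belongs to $\mathcal S^{a_1+\dots+a_r}$.*

*If $Q$ is graded, then $\kappa_r(Q)\in\mathcal S^{r-2}$. In that case, for $M\ge2$ and every smooth $\varphi:\mathbb R^J\to\mathbb R^J$ with bounded derivatives,*

$$
\Big|\mathbb E\langle Q,\varphi(Q)\rangle-\sum_{r=1}^{M-1}\frac1{r!}\langle\kappa_{r+1}(Q),\mathbb E\nabla^r\varphi(Q)\rangle\Big|\le C\sqrt J\,\theta^{M-1}\sup\|\nabla^M\varphi\| . \tag{2.4}
$$

*Proof.* We use the diagram formula (Peccati and Taqqu, 2011, Chapter 7). It expresses a joint cumulant of Hermite terms as a sum of contracted coefficients. The sum runs over the pairings of all inner indices that connect the $r$ factors and never pair two indices of one factor.

Order the factors so that each is joined to an earlier one, and attach them one at a time. Every step is a proper contraction, because each factor keeps its outer index. This proves the first claim. A connected pairing has at least $r-1$ pairs, so the degrees satisfy $\sum_i(q_i-1)\ge r-2$. This proves the second.

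For (2.4), set $\Gamma_0=Q$. Suppose $\Gamma_r$ is a polynomial in $\zeta$ with $r+1$ outer indices and Hermite coefficients $\Gamma_r^{(q)}$. The identity $\mathbb E[H_q\psi]=\mathbb E[H_{q-1}\otimes\nabla\psi]$ and the chain rule give

$$
\mathbb E\langle\Gamma_r,\nabla^r\varphi(Q)\rangle=\langle\mathbb E\Gamma_r,\mathbb E\nabla^r\varphi(Q)\rangle+\mathbb E\langle\Gamma_{r+1},\nabla^{r+1}\varphi(Q)\rangle, \tag{2.5}
$$

where

$$
\Gamma_{r+1}=\sum_{q,l\ge1}l\;\Gamma_r^{(q)}[H_{q-1}]\circ T^{(l)}[H_{l-1}]
$$

and $\circ$ contracts the two remaining inner indices.

By the product formula for Hermite polynomials, each coefficient of $\Gamma_{r+1}$ is a bounded linear combination of symmetrized proper contractions of some $\Gamma_r^{(q)}$ with some $T^{(l)}$. Contracting tensors of orders $o_1$ and $o_2$ gives order at most $o_1+o_2-2$. By induction, every coefficient of total order $o$ lies in $\mathcal S^{o-2}$. The coefficients of $\Gamma_M$ have order at least $M+1$, so (2.1) and (2.3) give $\mathbb E\|\Gamma_M\|\le C\sqrt J\theta^{M-1}$.

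It remains to identify $\mathbb E\Gamma_r$. For polynomial $\varphi$, the iteration of (2.5) terminates. The moment–cumulant relations also give

$$
\mathbb E\langle Q,\varphi(Q)\rangle=\sum_{r\ge1}\frac1{r!}\langle\kappa_{r+1}(Q),\mathbb E\nabla^r\varphi(Q)\rangle .
$$

Compare the two expansions by induction on the degree of $\varphi$. This shows that $\mathbb E\Gamma_r$, symmetrized in its last $r$ indices, equals $\kappa_{r+1}(Q)/r!$. Iterating (2.5) $M$ times now proves (2.4). ∎

The next lemma is the central step. It takes a Gaussian preliminary estimate and fresh binary data, and corrects a nonlinear update so that the result is again almost exactly Gaussian.

**Lemma 2.4.** *Fix $M\ge3$. Let $d_k=g_kRu_k$, with scalars $g_k$ and a $J\times J$ matrix $R$. Let $\pi_k:\mathbb R\to[0,1]$ be smooth, and let $\sigma>0$. Suppose that $|g_k|$, $\|R\|_*$, $1/\sigma$ and each derivative of the $\pi_k$ are bounded by constants. Put*

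$$
\Sigma(z)=\sum_k\pi_k(u_k'z)\{1-\pi_k(u_k'z)\}d_kd_k' .
$$

*Let $F:\mathbb R^J\to\mathbb R^J$ have Jacobian $\nabla F\in\mathcal S^0$. Let $V\in\mathcal S^0$ be a symmetric matrix field such that*

$$
V-\Sigma-\lambda^2\,\nabla F(\nabla F)'\succeq2\sigma^2I\quad\text{on }\mathbb R^J. \tag{2.6}
$$

*Then there is a map $\Psi:\mathbb R^J\times\mathbb R^J\to\mathbb R^J$ with the following two properties.*

*(i) For every $\beta$, if $y_k\sim\mathrm{Bernoulli}(\pi_k(u_k'\beta))$, $Z\sim N(\beta,\lambda^2I)$ and $G,G^\dagger\sim N(0,I)$ are all independent, then*

$$
d_{TV}\Big(\sum_kd_ky_k+\Psi(Z,G)+\sigma G^\dagger,\ N\big(\textstyle\sum_kd_k\mathbb Ey_k+F(\beta),\,V(\beta)\big)\Big)\le CJ\theta^{M-1}.
$$

*(ii) For all $z,\bar z$,*

$$
\big(\mathbb E\|\Psi(z,G)-\Psi(\bar z,G)\|^2\big)^{1/2}\le(\sup\|\nabla F\|_*+C\theta)\,\|z-\bar z\| .
$$

*Proof.* We take

$$
\Psi(z,G)=\tilde F(z)+\sum_{r=2}^MT_r(z)[H_{r-1}(G)],\qquad\tilde F=\sum_{i=0}^{M-1}(\mathrm{Id}-\mathsf P)^iF,
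$$

with fields $T_r\in\mathcal S^{r-2}$ of order $r$, chosen in Step 2.

Lemma 2.2 gives $\nabla\tilde F-\nabla F\in\mathcal S^2$. Also,

$$
\|T_r(z)-T_r(\bar z)\|\le\sup\|\nabla T_r\|_*\,\|z-\bar z\|\le C\theta\|z-\bar z\| .
$$

Together with (2.3), this proves (ii).

*Step 1: reduction to a polynomial.* We have

$$
\mathbb E\Psi(Z,G)=\mathsf P\tilde F(\beta)=F(\beta)-(\mathrm{Id}-\mathsf P)^MF(\beta).
$$

The last term has norm at most $C\sup\|\Delta^MF\|$. The vector $\Delta^MF$ arises by contracting $\Delta^{M-1}\nabla^2F\in\mathcal S^{2M-1}$ with the identity matrix, whose Euclidean norm is $\sqrt J$. So the bias is at most $C\sqrt J\theta^{2M-1}$.

Write $Z=\beta+\lambda\xi$ and $\zeta=(\xi,G)$. The Hermite expansion of a field $T(Z)$ is $\sum_j\lambda^j\,\mathsf P\nabla^jT(\beta)[H_j(\xi)]/j!$. By Parseval's identity applied to $\nabla^MT$, the terms with $j\ge M$ have total $L^2$ norm at most $\lambda^M\sup\|\nabla^MT\|$. Hence

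$$
\Psi(Z,G)=F(\beta)+Q+e,\qquad\mathbb E\|e\|\le C\sqrt J\,\theta^{M-1}, \tag{2.7}
$$

where

$$
Q=\sum_{j=1}^{M-1}\frac{\lambda^j}{j!}\mathsf P\nabla^j\tilde F(\beta)[H_j(\xi)]+\sum_{r=2}^M\sum_{j=0}^{M-1}\frac{\lambda^j}{j!}\mathsf P\nabla^jT_r(\beta)[H_{r-1}(G)\otimes H_j(\xi)].
$$

The tensor $H_{r-1}(G)\otimes H_j(\xi)$ is a block of $H_{r-1+j}(\zeta)$, and its coefficient lies in $\mathcal S^{r-2+j}$. The coefficients in the first sum lie in $\mathcal S^{j-1}$. Thus $Q$ is graded.

*Step 2: cancelling the cumulants.* Let $W=\sum_kd_k(y_k-\mathbb Ey_k)$. Bernoulli cumulants are polynomials in the success probability. So Lemma 2.2 gives $\kappa_r(W)\in\mathcal S^{r-2}$, and $\kappa_2(W)=\Sigma$. Define symmetric residual tensors

$$
E_2=V-\sigma^2I-\Sigma-\kappa_2(Q),\qquad E_r=-\kappa_r(W)-\kappa_r(Q)\quad(3\le r\le M).
$$

By Lemma 2.3, $E_r\in\mathcal S^{r-2}$ for every admissible choice of the $T_r$. Put

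$$
B=\{V-\sigma^2I-\Sigma-\lambda^2\nabla F(\nabla F)'\}^{1/2},\qquad Q_0=\lambda\nabla F(\beta)\xi+B(\beta)G .
$$

By (2.6) and Lemma 2.2, $B$ and $B^{-1}$ lie in $\mathcal S^0$.

We claim that for each $a\ge1$ the $T_r\in\mathcal S^{r-2}$ can be chosen so that $T_2-B\in\mathcal S^1$ and all $E_r\in\mathcal S^a$. The condition on $T_2$ implies $Q-Q_0\in\mathcal P^1$.

For $a=1$, take $T_2=B$ and all other $T_r=0$. Since $\kappa_2(Q_0)=V-\sigma^2I-\Sigma$, Lemma 2.3 gives $E_2\in\mathcal S^1$. The other residuals lie in $\mathcal S^1$ already.

Suppose the claim holds for $a$. Let $D_r$ be $E_r/r!$ with $B^{-1}$ applied to each of its last $r-1$ indices. Then $D_r\in\mathcal S^{\max(a,r-2)}$, so replacing $T_r$ by $T_r+D_r$ preserves the conditions on the $T_r$. By part 2 of Lemma 2.2, this replaces $Q$ by $Q+Q_1+Q_2$, where

$$
Q_1=\sum_{r=2}^MD_r(\beta)[H_{r-1}(G)]\in\mathcal P^a,\qquad Q_2\in\mathcal P^{a+1}.
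$$

Expand $\kappa_r(Q+Q_1+Q_2)-\kappa_r(Q)$ multilinearly in $Q_0$, $Q-Q_0$, $Q_1$ and $Q_2$. By Lemma 2.3 and $2a\ge a+1$, every term lies in $\mathcal S^{a+1}$, except the $r$ terms with one factor $Q_1$ and $r-1$ factors $Q_0$.

Because $Q_0$ is linear, a connected pairing in such a term joins every $Q_0$ directly to $Q_1$. There are $(r-1)!$ such pairings, and each contributes $E_r/r!$. The $r$ exceptional terms therefore sum to $E_r$. The new residuals lie in $\mathcal S^{a+1}$, which proves the claim.

Stop at $a=M-1$. By (2.1),

$$
\|E_r(\beta)\|\le C\sqrt J\,\theta^{M-1}\qquad(2\le r\le M). \tag{2.8}
$$

The construction acts on whole fields, so $\Psi$ does not depend on the true $\beta$.

*Step 3: total variation.* We use the following cumulant expansion (Barbour, 1986). If $\epsilon$ is centered, $|\epsilon|\le1$ and $\psi$ is smooth, then

$$
\Big|\mathbb E\epsilon\psi(\epsilon)-\sum_{r=1}^{M-1}\frac{\kappa_{r+1}(\epsilon)}{r!}\mathbb E\psi^{(r)}(\epsilon)\Big|\le C\sup|\psi^{(M)}| .
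$$

Let $U=W+Q$ and $V_0=V(\beta)-\sigma^2I$. Let $\varphi$ be a smooth vector field with bounded derivatives and $\|\nabla^r\varphi\|\le C$ for $1\le r\le M$.

Apply the expansion to each summand of $\mathbb E\langle W,\varphi(U)\rangle$, conditionally on the other variables. The remainders total at most $C\sum_k\|d_k\|^{M+1}\le CJ\theta^{M-1}$. Apply (2.4) to $\mathbb E\langle Q,\varphi(U)\rangle$, conditionally on $W$. Adding the results and using (2.8),

$$
\big|\mathbb E\langle U,\varphi(U)\rangle-\langle V_0,\mathbb E\nabla\varphi(U)\rangle\big|\le CJ\theta^{M-1}. \tag{2.9}
$$

For a Borel set $E$, put $\psi(x)=\mathbb P(x+\sigma G^\dagger\in E)$. Then

$$
\nabla^r\psi(x)=\sigma^{-r}\,\mathbb E[1_E(x+\sigma G^\dagger)H_r(G^\dagger)],
$$

so (2.3) and duality give $\|\nabla^r\psi\|\le\sqrt{r!}\,\sigma^{-r}$.

Let $U_0\sim N(0,V_0)$ be independent of $U$, and put $\varphi_t(x)=\mathbb E\nabla\psi(\sqrt t\,x+\sqrt{1-t}\,U_0)$. Gaussian integration by parts gives

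$$
\frac d{dt}\mathbb E\psi(\sqrt t\,U+\sqrt{1-t}\,U_0)=\frac{\mathbb E\langle U,\varphi_t(U)\rangle-\langle V_0,\mathbb E\nabla\varphi_t(U)\rangle}{2\sqrt t}.
$$

Integrating over $(0,1)$ and using (2.9) gives $|\mathbb E\psi(U)-\mathbb E\psi(U_0)|\le CJ\theta^{M-1}$. Finally, $|\mathbb E\psi(U+e)-\mathbb E\psi(U)|\le\mathbb E\|e\|/\sigma$. In view of (2.7), this proves (i). ∎

### 2.4 Asymptotic properties of the corrected MD estimator

After a linear change of parameter we may assume $\mathbf X'\mathbf X=I$. Then $\|x_k\|^2\le h$ and $\sum_k\|x_k\|^2=J$. We may also assume $J\le h^{-A}$ and $h\le1/C_0$ for a sufficiently large constant $C_0$, since otherwise a bound $CJh^A$ is trivial. Put

$$
\iota_1=\max\Big(1,\sup_{|s|\le K+1}\iota(s)\Big),\qquad\delta=\frac1{3L\iota_1}.
$$

Lemma 2.4 needs a Gaussian input centered at $\beta_0$, which is not available at the outset. We produce one from an iteration that preserves normality and forgets its starting point.

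**Lemma 2.5.** *There are a nonrandom index set $S_0$ with $\sum_{k\notin S_0}x_kx_k'\preceq\delta I$, a constant $\nu$, and a randomized statistic $Z^\circ$ with the following property. For every $\beta_0\in\Theta$, the law of $(Z^\circ,(y_k)_{k\in S_0})$ is within $CJh^A$, in total variation, of the product of $N(\beta_0,\nu^2I)$ and the law of $(y_k)_{k\in S_0}$.*

*Proof. The starting point.* Let $\omega:\mathbb R\to[0,1]$ be a smooth cutoff equal to one on $[-K,K]$ and to zero outside $[-K-\frac12,K+\frac12]$, with derivatives bounded independently of $K$. Define $\bar p$ by $\bar p(0)=p(0)$ and $\bar p'=\omega f+1-\omega$. Then $\bar p=p$ on $[-K,K]$, and $1/L\le\bar p'\le f_1$ for a constant $f_1\ge1$.

Let $Z_1$ be the MD estimator with link $\bar p$ and weights $x_k$. The map $\beta\mapsto\sum_kx_k\bar p(x_k'\beta)$ is the gradient of a $1/L$-strongly convex function. So $Z_1$ is the unique zero of the distance, and

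$$
\mathbb E\|Z_1-\beta_0\|^2\le L^2\,\mathbb E\Big\|\sum_kx_k(y_k-\mathbb Ey_k)\Big\|^2\le L^2J .
$$

*The batches.* Set

$$
\rho=1-\frac1{2Lf_1},\qquad\rho_1=\frac{1+\rho}2,\qquad\alpha=\rho_1^{1/(2A+2)},\qquad\lambda^2=\frac3{\rho_1-\rho}.
$$

Let $m$ be the largest integer with $\alpha^m\ge h^{1/2}$. Put $\mu_t=\delta(1-\alpha)\alpha^{m+1-t}$ for $1\le t\le m+1$. Then $1/\mu_{m+1}$ is a constant, and

$$
m\le C\log(1/h),\qquad\rho_1^m\le Ch^{A+1},\qquad\mu_1\ge h^{1/2}/C,\qquad\sum_{t\le m}\mu_t\le\delta .
$$

There are disjoint index sets $S_1,\dots,S_m$ with

$$
\tfrac12\mu_tI\preceq\sum_{k\in S_t}x_kx_k'\preceq\mu_tI . \tag{2.10}
$$

To see this, assign each index independently to $S_t$ with probability $3\mu_t/4$. The matrix Chernoff inequality (Tropp, 2012) applies to a sum of independent positive semidefinite matrices of norm at most $h$. If the sum has mean $\mu I$, it deviates from its mean by more than $\mu/3$ with probability at most $2Je^{-\mu/(27h)}$. So (2.10) fails for some $t$ with probability at most $2Jm\,e^{-h^{-1/2}/C}<1$.

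Fix a successful assignment, and let $S_0$ consist of the unassigned indices.

*The iteration.* At step $t$, apply Lemma 2.4 to $u_k=x_k/\sqrt{\mu_t}$, $k\in S_t$, with $\theta=(h/\mu_1)^{1/2}\le Ch^{1/4}$ and $M=4A+5$. Take

$$
d_k=u_k/f_1,\quad\pi_k=\omega p,\quad F(z)=z-\sum_{k\in S_t}d_k\bar p(u_k'z),\quad V=\alpha\lambda^2I,\quad\sigma=1 .
$$

By Lemma 2.2, $\nabla F\in\mathcal S^0$. By (2.10), $0\preceq\nabla F\preceq\rho I$ and $\Sigma\preceq I$. Since $\lambda^2(\alpha-\rho^2)\ge3$, condition (2.6) holds. At $\beta=\sqrt{\mu_t}\beta_0$, the responses have the law required in the lemma, and $\sum_kd_k\mathbb Ey_k+F(\beta)=\beta$.

With the resulting map $\Psi_t$ and fresh standard Gaussian vectors, define

$$
Z_{t+1}=\mu_t^{-1/2}\Big\{\sum_{k\in S_t}d_ky_k+\Psi_t(\sqrt{\mu_t}Z_t,G_t)+G_t^\dagger\Big\}.
$$

*Comparison with an ideal start.* Let $Z_t^*$ obey the same recursion, with the same responses and Gaussian vectors, but start from an independent $Z_1^*\sim N(\beta_0,\lambda^2I/\mu_1)$. Then $Z_t^*$ is independent of the responses in $S_t$ and $S_0$. Since $\alpha/\mu_t=1/\mu_{t+1}$, repeated use of Lemma 2.4(i) gives

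$$
d_{TV}\big(Z_{m+1}^*,N(\beta_0,\lambda^2I/\mu_{m+1})\big)\le CmJh^{A+1}\le CJh^A .
$$

Because $h\le1/C_0$, the factor in Lemma 2.4(ii) is at most $\rho_1$. The responses cancel in the difference of the two recursions, and $G_t$ is independent of $(Z_t,Z_t^*)$. Therefore

$$
\big(\mathbb E\|Z_{m+1}-Z_{m+1}^*\|^2\big)^{1/2}\le\rho_1^m\,C\sqrt J\,h^{-1/4}\le CJh^A .
$$

Set $Z^\circ=Z_{m+1}+G_0$ with a fresh standard Gaussian $G_0$, and put $\nu^2=1+\lambda^2/\mu_{m+1}$. Conditionally on all other variables, including all responses, replacing $Z_{m+1}$ by $Z_{m+1}^*$ changes the law of $Z^\circ$ by at most $\|Z_{m+1}-Z_{m+1}^*\|$ in total variation. The last two displays complete the proof. ∎

We can now state the main result.

**Theorem 2.1.** *Assume (b.1)–(b.3), and let $A\ge1$ be an integer. There is a number $c$, depending only on $A$ and $(c_j)$, such that the following hold for all $n$, $J$ and $\mathbf X$.*

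*(i) There is a randomized estimator $\tilde\beta$ with*

$$
\sup_{\beta_0\in\Theta}d_{TV}\big(\tilde\beta,\ N(\beta_0,V_w(\beta_0))\big)\le cL^c\,Jh^A .
$$

*(ii) There are randomized estimators $\check\beta$ and $\hat V$ with*

$$
\sup_{\beta_0\in\Theta}d_{TV}\big(\hat V^{-1/2}(\check\beta-\beta_0),\ N(0,I)\big)\le cL^c\,Jh^A .
$$

*Moreover, for every $\beta_0\in\Theta$, with probability at least $1-cL^cJh^A$,*

$$
(1-1/L)V_w(\beta_0)^{-1}\preceq\hat V^{-1}\preceq(1+1/L)V_w(\beta_0)^{-1}.
$$

*Proof.* The estimators use only $Z^\circ$, the responses in $S_0$, and fresh Gaussian vectors. At a cost of $CJh^A$, we may therefore suppose that $Z^\circ\sim N(\beta_0,\nu^2I)$ independently of these responses. For a fresh standard Gaussian $\bar G$, the vectors $Z^\pm=Z^\circ\pm\nu\bar G$ are then independent, each with law $N(\beta_0,2\nu^2I)$.

Condition on $Z^-$. Let $\eta_k$ be the point of $[-K,K]$ nearest to $x_k'Z^-$. Define the estimated efficient weights

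$$
g_k=\frac{f(\eta_k)}{p(\eta_k)\{1-p(\eta_k)\}},\qquad\hat{\mathcal I}=\sum_{k\in S_0}\iota(\eta_k)x_kx_k',\qquad d_k=g_k\hat{\mathcal I}^{-1}x_k .
$$

Fix a smooth $\chi$ with $\chi(s)=s$ for $|s|\le1$, $0\le\chi'\le1$, and $\chi'(s)=0$ for $|s|\ge2$. For $\tau\in(0,\frac12]$, put $\chi_k(s)=\eta_k+\tau\chi((s-\eta_k)/\tau)$, so that $|\chi_k-\eta_k|\le2\tau$. Set $\pi_k(s)=p(\chi_k(s))$ and

$$
F(z)=\sum_{k\in S_0}d_k\{f(\eta_k)\chi_k(x_k'z)-\pi_k(x_k'z)\},\qquad V(z)=\Big(\sum_{k=1}^nw(\chi_k(x_k'z))x_kx_k'\Big)^{-1}.
$$

We check (2.6) with $u_k=x_k$, $\theta=\sqrt h$ and $\lambda^2=2\nu^2$. Take $\tau$ so small that $w$ varies by at most $1/(3L^2)$ over distances up to $2\tau$. By (b.2) and Lemma 2.5,

$$
\frac1LI\preceq V(z)^{-1}\preceq\hat{\mathcal I}+\iota_1\delta I-\frac2{3L}I=\hat{\mathcal I}-\frac1{3L}I .
$$

In particular $I/L\preceq\hat{\mathcal I}\preceq\iota_1I$. It follows that $V(z)\succeq\hat{\mathcal I}^{-1}+4\sigma^2I$, where $\sigma^2=1/(12L\iota_1^2)$. Next,

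$$
\nabla F(z)=\hat{\mathcal I}^{-1}\sum_{k\in S_0}g_k\{f(\eta_k)-f(\chi_k(x_k'z))\}\,\chi_k'(x_k'z)\,x_kx_k' .
$$

Thus $\|\nabla F\|_*\le C\tau$. Since $g_k^2p(\eta_k)\{1-p(\eta_k)\}=\iota(\eta_k)$, we also have $\|\Sigma-\hat{\mathcal I}^{-1}\|_*\le C\tau$. In both bounds $C$ is free of $\tau$. Hence (2.6) holds for a choice of $\tau$ whose reciprocal is a constant. Lemma 2.2 then gives $\nabla F,V\in\mathcal S^0$. All these bounds are uniform in $Z^-$.

Let $\Psi$ be the map of Lemma 2.4 with $M=2A+1$. Its construction is explicit, so it depends measurably on $Z^-$. Define

$$
\tilde\beta=\sum_{k\in S_0}d_ky_k+\Psi(Z^+,G)+\sigma G^\dagger . \tag{2.11}
$$

Let $\Omega=\{\max_k|x_k'(Z^--\beta_0)|\le\tau\}$. Markov's inequality gives

$$
\mathbb P(\Omega^c)\le C\sum_k\|x_k\|^{2A+2}\le CJh^A .
$$

On $\Omega$ we have $\chi_k(x_k'\beta_0)=x_k'\beta_0$ for every $k$. So the responses have the law required in Lemma 2.4, $V(\beta_0)=V_w(\beta_0)$, and

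$$
\sum_{k\in S_0}d_k\mathbb Ey_k+F(\beta_0)=\hat{\mathcal I}^{-1}\sum_{k\in S_0}g_kf(\eta_k)x_kx_k'\beta_0=\beta_0 .
$$

On $\Omega$, the conditional law of $\tilde\beta$ is therefore within $CJh^A$ of $N(\beta_0,V_w(\beta_0))$. This proves (i).

For (ii), repeat the construction with $V(z)\equiv\hat V=(\sum_{k=1}^nw(\eta_k)x_kx_k')^{-1}$, which satisfies the same inequalities. On $\Omega$, the resulting $\check\beta$ is conditionally within $CJh^A$ of $N(\beta_0,\hat V)$. Also on $\Omega$,

$$
|w(\eta_k)-w(x_k'\beta_0)|\le\frac1{3L^2}\le\frac{w(x_k'\beta_0)}L ,
$$

which gives the comparison of $\hat V$ with $V_w(\beta_0)$. ∎

**Corollary 2.1.** *Let $p$ be the logistic, normal or Cauchy distribution function, and assume (b.1). Suppose that $h\to0$, that $J\le h^{-b}$ for some fixed $b$, and that*

$$
\min_{|s|\le K+1}\min\{f(s),p(s),1-p(s)\}=h^{o(1)} .
$$

*Put $\varepsilon_n=1/\log(1/h)$. For every $A$ there are randomized estimators with*

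$$
\sup_{\beta_0\in\Theta}d_{TV}\Big((1+\varepsilon_n)^{-1/2}\mathcal I_n(\beta_0)^{1/2}(\tilde\beta-\beta_0),\ N(0,I)\Big)=O(h^A).
$$

*Proof.* Take $w=\iota/(1+\varepsilon_n)$. Since $\iota\ge4f^2$, (b.2) holds with $L=h^{-o(1)}$. The three links have bounded derivatives of every order, so the quotient rule gives (b.3). Apply Theorem 2.1 with an integer exponent exceeding $A+b$. ∎

*Remark 2.2.* For fixed $J$ and $K$, the corollary needs only $h\to0$. It then yields the efficient case of Kim's limit law, in total variation and with error $O(h^A)$. For designs with $h=O(J/n)$, it covers $J\le n^{1-\gamma}$ for every $\gamma>0$. No larger power of $n$ is possible, since identifiability requires $J\le n$.

*Remark 2.3.* For the logistic link, $K=o(\log(1/h))$ is allowed. This includes independent centered Gaussian rows with $\operatorname{Var}(x_k'\beta_0)=O(1)$ and $J\le n^{1-\gamma}$. Indeed, with probability tending to one, $h=O((J+\log n)/n)$ and $\max_k|x_k'\beta_0|\le(\log n)^{2/3}$. The corollary then applies conditionally on the design.

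*Remark 2.4.* If $w$ is a positive number below $\min_{|s|\le K+1}\iota(s)$, the target law is $N(\beta_0,w^{-1}(\mathbf X'\mathbf X)^{-1})$. This is the law of least squares in a Gaussian linear model with known variance. Every probability guarantee for a procedure in that model therefore transfers to binary regression, up to $CJh^A$.

*Remark 2.5.* Without the clipping and the corrections, (2.11) becomes $Z^++\sum_{k\in S_0}d_k\{y_k-p(x_k'Z^+)\}$. This is one Newton-type step toward the MD estimator with efficient weights.

### 2.5 The cost of exact efficiency

Theorem 2.1 requires $w<\iota$. The next result shows that at $w=\iota$ no estimator can pass $J\asymp\sqrt n$.

**Theorem 2.2.** *Let $p$ be logistic and fix $K>0$. Let the design repeat each coordinate vector $m$ times, so that $n=mJ$ and $h=J/n$. There are $c>0$ and $m_0$, depending only on $K$, such that for $m\ge m_0$ every randomized estimator satisfies*

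$$
\sup_{\beta_0\in\Theta}d_{TV}\big(\tilde\beta,\ N(\beta_0,V_\iota(\beta_0))\big)\ge1-3e^{-cJ^2/n}.
$$

*Proof.* Put $\eta=-K/2$, $s=\{m\iota(\eta)\}^{-1/2}$ and $t=\{1-2p(\eta)\}s>0$. Draw $\beta_{0j}=\eta+sb_j$, where the $b_j$ are independent Bernoulli variables with mean $p(1)$.

Consider estimating $b_j$ under squared error from an observation with log-likelihood ratio $\ell$. The Bayes risk is $p(-1)\,\mathbb E_0\varphi(\ell)$, where $\varphi(\ell)=p(\ell+1)$ and $\mathbb E_0$ refers to $b_j=0$. Let $\ell_0\sim N(-\frac12,1)$.

For the binary data, $\ell=W-\frac12-t/6+O(1/m)$. Here $W$ is a standardized binomial variable with third moment $t$. Lindeberg's replacement argument for the smooth function $\varphi$ gives

$$
\mathbb E_0\varphi(\ell)=\mathbb E\big[\varphi+\tfrac t6(\varphi'''-\varphi')\big](\ell_0)+O(1/m).
$$

Under the Gaussian target law, $x=(\tilde\beta_j-\eta)/s$ is $N(0,1)$ when $b_j=0$. When $b_j=1$, it has mean one and precision $1+t+O(1/m)$. So $\ell=x-\frac12-\frac t2(x^2-2x)+O((1+x^2)/m)$, and Gaussian integration by parts gives

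$$
\mathbb E_0\varphi(\ell)=\mathbb E\big[\varphi-\tfrac t2(\varphi'''-2\varphi''+\varphi')\big](\ell_0)+O(1/m).
$$

Put $\psi=\varphi'-\varphi''$. Up to $O(1/m)$, the first expectation minus the second equals

$$
\tfrac t3\,\mathbb E[\psi-2\psi'](\ell_0)=-\tfrac{2t}3\,\mathbb E[\ell_0\psi(\ell_0)].
$$

The product of $\psi(u)$ and the density of $\ell_0$ is a positive multiple of $e^{-u^2/2}\cosh^{-3}((u+1)/2)$. For $u>0$ this is smaller at $u$ than at $-u$, so $\mathbb E[\ell_0\psi(\ell_0)]<0$. Hence, for some $c_1>0$ and all large $m$, the Bayes risks satisfy $r_{\rm bin}\ge r_{\rm Gau}+3c_1/\sqrt m$.

Apply the Gaussian Bayes rule to each coordinate of $\tilde\beta$, and let $\Lambda$ be the average of the $J$ losses. Under the Gaussian target law, Hoeffding's inequality gives $\Lambda\le r_{\rm Gau}+c_1/\sqrt m$ with probability at least $1-e^{-2c_1^2J/m}$.

Under the actual law, condition on the responses and the auxiliary randomness. The losses are then independent, lie in $[0,1]$, and have means at least the posterior variances of the $b_j$. These variances are themselves independent, lie in $[0,1]$, and have mean $r_{\rm bin}$. Two applications of Hoeffding's inequality show that $\Lambda\le r_{\rm bin}-2c_1/\sqrt m$ has probability at most $2e^{-2c_1^2J/m}$.

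The two joint laws of $(\beta_0,\tilde\beta)$ are thus at distance at least $1-3e^{-2c_1^2J/m}$. That distance is an average over $\beta_0$ of the distances in the statement, and $J/m=J^2/n$. ∎

## 3 Conclusion

After a randomized correction, the MD estimator in binary regression is jointly normal in total variation, to any prescribed polynomial accuracy, in dimensions up to $n^{1-\gamma}$. The price is a vanishing loss of efficiency, and Theorem 2.2 shows that some loss is necessary beyond $\sqrt n$.

The result asks more of the link than Kim's theorem does, and it needs a known bound on the linear predictors. The correction uses tensors whose order grows with $A$, and no claim is made about its performance at practical sample sizes. Whether the dimension can reach $n$ divided by a power of $\log n$ for analytic links is left open.
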